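# When Noise Closes Cycles: Converses to Rating Impossibility for Smooth Feedforward Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A feedforward network trained by gradient descent from a Gaussian first layer gives two words identically distributed ratings whenever an orthogonal transformation preserves the training set and sends one word to the other. This is the usual explanation for the failure to generalize identity effects. Glickman showed that, from zero initialization, a nearly orthogonal transformation forces nearly equal ratings. We prove an exact and an approximate converse.

Let $\kappa$ be the least number of independent cycles in a diagram of inner products whose value differs at the two words. After a fixed number of steps with first-layer variance $s^2$ and batch size $b$, the mean ratings of a smooth model differ by $O((s^2+1/b)^\kappa)$. Consider full-batch training of a network with a non-polynomial analytic activation, two or more sufficiently wide hidden layers, and sufficiently many steps. Then the order $s^{2\kappa}$ is exact for almost every learning rate and initial value of the remaining parameters. For such networks and almost every $s$, equal mean ratings imply an orthogonal symmetry.

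We also show that a Gromov–Wasserstein distance governs approximate impossibility for bounded words, uniformly in the size and dimension of the data. Mean ratings of tanh networks are Lipschitz in this distance. Conversely, every rating rule that is uniformly continuous in it can be approximated by training one tanh network with suitably chosen later layers. Both converses assume that a positive fraction of the training words are good and that inner products of words are at least $-1/2$, as they are for every binary encoding.

# Chapter 1. Introduction

> "As far as I see, all a priori statements in physics have their origin in symmetry."
>
> — Hermann Weyl

Neural networks are routinely asked to judge inputs unlike any they were trained on. Since training is hard to follow in detail, few tools can tell us in advance that such a judgement will fail. Symmetry is the most general of them. If neither the data nor the training procedure notices a transformation, then the trained network cannot notice it either.

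*Identity effects* give the classic example [19]. A learner is told that AA and BB are good words and that AB and CA are bad. It is then asked about YY and YZ. With one-hot letters, exchanging Y and Z in the second position is an orthogonal transformation $\tau$ that fixes the training set. Brugiapaglia, Liu and Tupper [7] proved that the two words then receive identically distributed ratings. Glickman [14] observed that adding noise to the encoding helps, and bounded the difference in ratings by a multiple of $\|T^\top T-I\|_F$, where $T$ is the matrix of $\tau$.

Both results give only sufficient conditions for failure, and the experiments in [14] show that something is missing. Encodings with very different values of $\|T^\top T-I\|_F$ generalized equally badly. Glickman asked whether a better $\tau$ or a different measure is needed, and what changes under random initialization.

## 1.1 Objectives

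We want to know whether symmetry is the only reason for equal ratings, and how to measure the distance from impossibility. We consider gradient descent and SGD for a fixed number of steps, with a Gaussian first layer of variance $s^2$. Our converses concern *admissible* data, meaning that there is a good training word and all inner products are at least $-1/2$.

1. **Noise helps at a rate set by a count of cycles.** For smooth models the difference in mean ratings is $O((s^2+1/b)^\kappa)$, where $\kappa$ depends only on the data and the two words (Theorem 3.1). The exponent is attained by almost every sufficiently wide network with a non-polynomial analytic activation and at least two hidden layers, given enough steps. For batch noise this also requires words of equal norm (Theorem 3.5).

2. **Symmetry is necessary.** For those networks, with full batches and almost every $s$, two words have equal mean ratings if and only if an orthogonal $\tau$ exists (Corollary 3.6).

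3. **There is a correct measure of approximate impossibility.** It is a distance $\delta$ defined without any $\tau$. For bounded words, $\delta$ controls every model with three bounded derivatives (Theorem 3.7). If the fraction of good words is also bounded below, tanh networks with suitably chosen later layers can approximate every rating rule that is uniformly continuous in $\delta$ (Theorem 3.9). Both statements are uniform in the size and dimension of the data.

These results describe which ratings are forced to agree. They do not say that a randomly initialized network orders the two words correctly.

## 1.2 Outline

Chapter 2 describes the setting, reviews earlier work and introduces $\delta$ and $\kappa$. Chapter 3 proves the main theorems and applies them to the identity effect and to an agreement pattern with arbitrarily large $\kappa$. Chapter 4 gives conclusions and open problems.

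# Chapter 2. Background

We fix notation in Section 2.1 and describe training in Section 2.2. Section 2.3 recalls the known impossibility theorems, defines our two measures and proves two auxiliary results.

## 2.1 Basic Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_2$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\|\cdot\|_\infty$ for the largest absolute entry. The logistic function is $S(t)=1/(1+e^{-t})$. Smooth means $C^\infty$, and $K$ denotes a constant that may change from line to line.

A *word* is a vector in $\mathbb R^d$. A *dataset* is a list $D=((w_i,r_i))_{i=1}^n$, taken up to reordering, with $r_i=1$ for good words and $r_i=0$ for bad ones. A *query* $x=(D,w)$ is a dataset together with a word to be rated. We set
$$w_0=w,\qquad G_{ij}=\langle w_i,w_j\rangle\quad(0\le i,j\le n).$$

A query is *admissible* if $D$ contains a good word and $G_{ij}\ge-1/2$ for all $i,j$. The second condition holds for binary encodings. It holds for any other encoding once all words are multiplied by a small enough constant.

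For $R,\theta>0$, let $\mathcal X(R,\theta)$ be the set of admissible queries, **of all sizes $n$ and dimensions $d$**, in which every word has norm at most $R$ and at least a fraction $\theta$ of the training words are good.

## 2.2 Deep Learning

### 2.2.1 Factorizable Models and SGD

A *factorizable model* [7, 14] gives the word $w$ the rating $\Phi(B,Cw)\in[0,1]$. Here $C\in\mathbb R^{m\times d}$, and $B$ holds all other parameters. The loss on an example is $\ell(B,Cw_i,r_i)$.

We start from a fixed $B^0$ and a matrix $C^0$ with independent $\mathcal N(0,s^2)$ entries, and take $k$ gradient steps of size $\eta$. Each step averages the loss over $b$ fresh independent uniform draws from $D$. The value $b=\infty$ stands for full-batch training.

Let $\omega_{tj}=(n/b)N_{tj}-1$, where $N_{tj}$ counts the draws of example $j$ at step $t$, and let $\omega=0$ if $b=\infty$. The vectors $z_i^t=C^tw_i$, for $0\le i\le n$, satisfy
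$$
\begin{aligned}
z_i^t&=z_i^{t-1}-\frac\eta n\sum_{j=1}^n(1+\omega_{tj})\,G_{ij}\,\nabla_z\ell(B^{t-1},z_j^{t-1},r_j),\\
B^t&=B^{t-1}-\frac\eta n\sum_{j=1}^n(1+\omega_{tj})\,\nabla_B\ell(B^{t-1},z_j^{t-1},r_j).
\end{aligned}\tag{2.1}
$$
The initial vectors are centred and jointly Gaussian, with $\operatorname{Cov}(z_i^0,z_j^0)=s^2G_{ij}I_m$. The rating and the *mean rating* are
$$L(D,w)=\Phi(B^k,z_0^k),\qquad \bar L(D,w)=\mathbb E\,L(D,w).$$
The expectation is over $C^0$ and the batches. The *noiseless run* is the one with $s=0$ and $b=\infty$.

### 2.2.2 Feedforward Neural Networks

By a *network* we mean a fully connected feedforward network with biases and activation $\sigma$. Its last affine map produces a scalar *logit*, the rating is $S$ of the logit, and the loss is binary cross-entropy. The matrix $C$ holds the first-layer weights. All other weights and all biases belong to $B$. Every parameter is trained with the same learning rate.

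A model is *regular* if $\Phi$ and $\ell$ are $C^3$ and their derivatives of orders one to three are bounded, uniformly in $z$, whenever $B$ ranges over a bounded set. Networks with $\sigma=\tanh$ are regular.

## 2.3 Identity Effects

### 2.3.1 Literature Review

We start from two theorems.

**Theorem 2.1** ([7, Theorems 1 and 4]). *If $\tau$ is orthogonal and $\tau(D)=D$, then $L(D,\tau(w))$ and $L(D,w)$ have the same distribution.*

In our setting this can be read from (2.1), which involves only $G$ and the labels.

**Theorem 2.2** ([14, Theorem 3.4]). *Suppose that all parameters start at zero, the loss has bounded first and second derivatives, and the model is Lipschitz in its parameters. If $\tau$ is linear with matrix $T$ and $\tau(D)=D$, then the ratings of $w$ and $\tau(w)$ differ by at most a constant times $\|T^\top T-I\|_F$.*

Invariance arguments go back to Ng [21]. They give sample complexity bounds [17] and impossibility results for template tasks [5] and graph networks [10]. Abbe and Boix-Adserà [1] match such bounds for weak learning under the uniform distribution on the sphere or cube. Tong and Pehlevan [24] study when networks learn equality with Gaussian symbols. We know of no earlier converse to Theorem 2.1 for general datasets.

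Gradient descent can emulate other learning algorithms when the network and its initialization are designed for the purpose [2, 13]. Theorem 3.9 is a result of this kind. It keeps a Gaussian first layer and an ordinary architecture whose hidden layers do not grow with $n$ or $d$.

Several of our tools come from elsewhere:

- Homomorphism counts determine a graph [18], and counts of trees correspond to colour refinement [9, 11], which is also used to reduce optimization problems [15].
- Random inputs increase the power of graph networks [3] and allow them to count cycles [16].
- Ordering an expansion by its number of loops is standard in physics. Diagram expansions of training appear in [12, 26].
- Our sampling argument follows graph limit theory [18], which has been used to describe the expressive power of architectures [6, 25].
- Passing from one good parameter to almost every parameter by analyticity follows the approach of [4].

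Here the graph is the training set, and the algorithm running on it is gradient descent itself.

### 2.3.2 Two Measures

For indices $i_1,\dots,i_h\in\{1,\dots,n\}$, the *array* $A(i_1,\dots,i_h)$ of a query consists of the labels $r_{i_1},\dots,r_{i_h}$ and the Gram matrix of $w,w_{i_1},\dots,w_{i_h}$.

**Definition 2.3** (Distance between queries). *For queries $x,x'$ with arrays $A,A'$, let*
$$\delta(x,x')=\min_\pi\ \mathbb E\,\|A(I,J)-A'(I',J')\|_\infty .$$
*Here $\pi$ ranges over couplings of the uniform distributions on the two datasets, and $(I,I')$ and $(J,J')$ are independent draws from $\pi$.*

This is a pointed and labelled version of the Gromov–Wasserstein distance [20]. Gluing couplings gives the triangle inequality. If $\tau$ is linear, $\tau(D)=D$, and the words have norm at most $R$, then coupling each example with its image gives
$$\delta\big((D,w),(D,\tau(w))\big)\le R^2\|T^\top T-I\|_2 .\tag{2.2}$$

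**Definition 2.4** (Diagrams). *A diagram $H$ is a finite multigraph, with loops allowed, that has a root $*$ and ordinary vertices $1,\dots,h$. Each ordinary vertex $t$ carries a weight $\varphi_t:\{0,1\}\to\mathbb R$. The value of $H$ is*
$$H(D,w)=\mathbb E\Big[\prod_{t=1}^h\varphi_t(r_{I_t})\prod_{\text{edges }tu}G_{I_tI_u}\Big],\tag{2.3}$$
*where $I_*=0$ and $I_1,\dots,I_h$ are independent and uniform on $\{1,\dots,n\}$. We say that $H$ separates $w$ and $w'$ if $H(D,w)\ne H(D,w')$.*

*The cycle rank of $H$ is its number of edges, minus its number of vertices, plus its number of components. We let $\kappa=\kappa(D;w,w')$ be the least cycle rank of a separating diagram, with $\kappa=\infty$ if there is none.*

Forests have cycle rank zero. Deleting an edge cannot raise the cycle rank. Adding an edge or merging two vertices raises it by at most one.

### 2.3.3 Properties of $\delta$ and $\kappa$

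**Proposition 2.5.** *The following are equivalent:*

1. *Some orthogonal $\tau$ satisfies $\tau(D)=D$ and $\tau(w)=w'$.*
2. $\delta((D,w),(D,w'))=0$.
3. $\kappa(D;w,w')=\infty$.

*Proof.* Statement 1 implies 2 by (2.2). If 2 holds, $h$ independent draws from an optimal coupling have equal arrays almost surely, which gives 3.

Assume 3. The moments of the bounded random array $A(I_1,\dots,I_h)$ are values of diagrams, so this array has the same law for both queries. Call a tuple of indices typical if the frequency of each distinct example in it differs by less than $1/(2n)$ from its frequency in $D$. For large $h$, a tuple is typical with probability greater than $1/2$. Hence some array arises from a typical tuple $(i_a)$ for $w$ and from a typical tuple $(i'_a)$ for $w'$.

Since the Gram matrices agree, there is an orthogonal $T$ with $Tw=w'$ and $Tw_{i_a}=w_{i'_a}$. The labels also agree. Each example $(v,r)$ therefore occurs in the first tuple as often as $(Tv,r)$ occurs in the second. Their frequencies in $D$ are multiples of $1/n$ that differ by less than $1/n$, so they are equal. Thus $\tau(D)=D$. □

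**Lemma 2.6** (Sampling). *Let $x^{(h)}$ be obtained from $x$ by replacing its dataset with $h$ independent draws. Then $\mathbb E\,\delta(x,x^{(h)})\to0$ as $h\to\infty$, uniformly over all queries with words of norm at most $R$.*

*Proof.* Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\frac1n\sum_{i=1}^n w_iw_i^\top$. Let $\Pi$ project onto the first $q$ eigenvectors, or onto $\mathbb R^d$ if $d\le q$. Put $G^\perp_{ij}=\langle w_i,(I-\Pi)w_j\rangle$. The eigenvalues sum to at most $R^2$, so
$$\mathbb E\,(G^\perp_{IJ})^2=\sum_{a>q}\lambda_a^2\le R^4/q .$$
The average of $|G^\perp_{ij}|$ over $D$ is thus at most $R^2/\sqrt q$. Its average over the sample has expectation at most $R^2/\sqrt q+R^2/h$.

Given $\gamma>0$, divide the examples into at most $M=M(q,R,\gamma)$ classes, on each of which the label is constant and $(\Pi w_i,|w_i|^2,\langle w_i,w\rangle)$ varies by at most $\gamma$. The expected total variation distance between the class frequencies in $D$ and in the sample is at most $\sqrt{M/h}$. Couple the two datasets so that classes agree as often as possible. This gives
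$$\mathbb E\,\delta(x,x^{(h)})\le K\big(\gamma+q^{-1/2}+h^{-1}+\sqrt{M/h}\big),$$
with $K$ depending only on $R$. Choose $\gamma$ and $q$ first, and then $h$. □

# Chapter 3. The Converse of Impossibility in Theory and Examples

Section 3.1.1 bounds the difference in ratings in terms of $\kappa$, and Section 3.1.2 shows how to make a network evaluate a diagram. This yields the exact converse in Section 3.1.3 and the approximate converse in Section 3.1.4. Section 3.2 contains the examples.

## 3.1 Theoretical Analysis

### 3.1.1 Each Order of Noise Closes One Cycle

Without noise, gradient descent computes only with forests. Averaging over noise adds edges to these forests or merges their vertices.

**Theorem 3.1** (Impossibility Without Symmetry). *Fix $D,w,w'$ with $\kappa<\infty$, a factorizable model, and $B^0,\eta,k$. Suppose that $\Phi$ and $\ell$ are smooth near the points visited by the noiseless runs for $w$ and $w'$. Then there is a constant $K$ such that, for all $0\le s\le1$ and $1\le b\le\infty$,*
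$$|\bar L(D,w)-\bar L(D,w')|\le K\,(s^2+1/b)^{\kappa},$$
*where $0^0=1$.*

The hypothesis covers ReLU networks whose noiseless runs do not land on a kink.

*Proof.* We may assume $\kappa\ge1$. Put $\xi=(z_0^0,\dots,z_n^0,\omega)$ and $\varepsilon=s^2+1/b$. By (2.1), $L(D,w)=f_w(\xi)$ for a bounded function $f_w$ that is smooth near $0$. It therefore differs from its Taylor polynomial of degree $2a-1$ by at most $K|\xi|^{2a}$ everywhere, and $\mathbb E|\xi|^{2a}\le K\varepsilon^a$. So it suffices to compare the expected Taylor polynomials of degree $2\kappa-1$.

These polynomials depend on finitely many derivatives of $\nabla_z\ell$, $\nabla_B\ell$ and $\Phi$ at finitely many points. By Hermite interpolation we may replace these three maps by polynomial maps, using the same ones for $w$ and $w'$.

A *forest term at $i$* is an average over indices as in (2.3), in which the graph is a forest, the root has index $i$, and the product may contain additional noise factors. A noise factor is a coordinate of $z^0_{I_u}$ at any vertex $u$, or a variable $\omega_{tI_u}$ at an ordinary vertex $u$.

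We claim that each coordinate of $z_i^t$ is a linear combination of forest terms at $i$, with coefficients independent of $i$ and $w$. The same holds for $B^t$, with an isolated root that carries no factors. To see this, use induction on $t$. Multiplying two terms glues their roots, which gives a forest. Averaging over $j$ in (2.1) turns the root into an ordinary vertex. That vertex is joined to a new root by the edge $G_{ij}$ in the first line of (2.1), and is not joined to it in the second.

The Taylor polynomial of $f_w$ is therefore a combination of forest terms at $0$, with coefficients independent of $w$. We now take expectations, using the independence of $z^0$ and $\omega$.

- By Wick's formula, $2a$ Gaussian factors produce $s^{2a}$ and $a$ new edges. An odd number of them gives zero.
- Expand the product of the $\omega$ factors in joint cumulants. A nonzero cumulant has $q\ge2$ factors from a single step. It equals $b^{1-q}$ times a function of which of its $q$ indices coincide. Any such function is a linear combination of indicators that specified groups of indices are equal. Each indicator performs at most $q-1$ merges of ordinary vertices.

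It follows that the coefficient of $s^{2a}b^{-c}$ is a combination of diagrams of cycle rank at most $a+c$, and it is the same combination for $w$ and $w'$. The terms with $a+c<\kappa$ cancel in the difference. The others are $O(\varepsilon^\kappa)$. □

Taking the Taylor expansion two orders further gives
$$
\bar L(D,w)-\bar L(D,w')=
\begin{cases}
\Gamma\,s^{2\kappa}+O(s^{2\kappa+2})&\text{if }b=\infty,\\
\Gamma'\,b^{-\kappa}+O(b^{-\kappa-1})&\text{if }s=0.
\end{cases}\tag{3.1}
$$
Here $\Gamma$ and $\Gamma'$ are the coefficients of $s^{2\kappa}$ and $b^{-\kappa}$ in the difference of the expected Taylor polynomials of degree $2\kappa$. Each is a linear combination of derivatives of $f_w$ and $f_{w'}$ at $0$, of order at most $2\kappa$, with coefficients determined by the two queries.

### 3.1.2 Making a Network Evaluate a Diagram

We first remove the training of the later layers by a change of scale.

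**Lemma 3.2** (Freezing). *Let $\sigma$ be smooth and non-constant, and let $\Psi:\mathbb R^m\to\mathbb R$ be the logit of a network with activation $\sigma$. For each $\mu>0$, one can add a first hidden layer of width $m$ and train with $\eta=\mu^2$ so that the following holds.*

*In suitable coordinates, the state consists of the parameters of $\Psi$ and vectors $\hat z_i\in\mathbb R^m$, with $\hat z_i^0=C^0w_i/\mu$. The update and rating maps are jointly smooth in the state and $\mu$, up to $\mu=0$. At $\mu=0$ the parameters of $\Psi$ stay fixed, the rating is $S(\Psi(\hat z_0^k))$, and*
$$\hat z_i^t=\hat z_i^{t-1}+\frac1n\sum_{j=1}^n(1+\omega_{tj})(1+G_{ij})\big(r_j-S(\Psi(\hat z_j^{t-1}))\big)\nabla\Psi(\hat z_j^{t-1}).\tag{3.2}$$
*For $\sigma=\tanh$, the contribution of one example to an update, apart from the factors $1+\omega_{tj}$ and $1+G_{ij}$, is bounded by a single polynomial in the state for all $\mu\le1$.*

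*Proof.* Choose $\beta$ with $\sigma'(\beta)\neq0$, and put
$$\sigma_\mu(y)=\frac{\sigma(\beta+\mu y)-\sigma(\beta)}{\mu\,\sigma'(\beta)} .$$
This function extends smoothly to $\sigma_0(y)=y$.

Let $(W,c)$ be the first weights and biases of $\Psi$. Start the biases of the added layer at $b_1=\beta\mathbf 1$. Parametrize the layer after it by
$$W_2=W/(\mu\sigma'(\beta)),\qquad b_2=c-\sigma(\beta)W_2\mathbf 1,$$
and put $\hat z_i=(Cw_i+b_1-\beta\mathbf 1)/\mu$. The preactivation of that layer is then $W\sigma_\mu(\hat z_i)+c$.

Example $j$ changes $Cw_i+b_1$ by $-\eta\mu^{-1}(1+G_{ij})$ times the gradient of its loss in $\hat z_j$. Since $\eta=\mu^2$, it changes $\hat z_i$ by $-(1+G_{ij})$ times that gradient.

Let $g$ be the gradient of its loss in the second preactivation, and let $a=\sigma(\beta\mathbf 1+\mu\hat z_j)$. The example changes $W$ by $-\mu^3\sigma'(\beta)ga^\top$ and $c$ by $-\mu^2(1+\sigma(\beta)a^\top\mathbf 1)g$. It changes every later parameter by $-\mu^2$ times its gradient. Setting $\mu=0$ gives (3.2). For $\tanh$, take $\beta=0$ and use $|\sigma_\mu(y)|\le|y|$ and $|\sigma'_\mu|\le1$. □

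It would be convenient to use a different function at each step of (3.2). We first study this idealized process.

**Definition 3.3** (Programs). *Fix $R,\theta$, and let $p_{\max}=\theta/(4+4R^2)$. A program consists of numbers $p_1,\dots,p_h\in(0,p_{\max}]$ and polynomials $P_1,\dots,P_h,P_*$ on a Euclidean space. It performs the steps*
$$\zeta_i^t=\zeta_i^{t-1}+\frac1n\sum_{j=1}^n(1+\omega_{tj})(1+G_{ij})(r_j-p_t)\nabla P_t(\zeta_j^{t-1})$$
*and outputs $P_*(\zeta_0^h)$. Unless stated otherwise, $b=\infty$ and $\zeta_i^0=\Xi w_i$ for a standard Gaussian matrix $\Xi$.*

Let $H$ be a multigraph with edge set $E$ and vertices ordered as $1<\dots<h<*$. Take one coordinate $z_e$ for each edge. Let $M_t(z)$ be the product of the $z_e$ over the edge-ends at $t$, so that a loop contributes a square. In formal variables $g_{tu}$, with $t\le u$, define
$$g_H=\prod_{\text{edges }tu}g_{tu},\qquad \mathcal D_t=\sum_{u>t}(1+g_{tu})\frac{\partial}{\partial g_{tu}} .$$

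**Lemma 3.4.** *Take $P_t=\alpha_tM_t$ and $P_*=M_*$. The coefficient of $\alpha_1\cdots\alpha_h$ in the output is either zero or a homogeneous polynomial of degree $2(|E|-h)$ in $\zeta^0$. Its expectation is*
$$\mathbb E\Big[\prod_{t=1}^h(r_{I_t}-p_t)\cdot(\mathcal D_1\cdots\mathcal D_h\,g_H)\big|_{g_{tu}=G_{I_tI_u}}\Big].\tag{3.3}$$

*Proof.* Step $t$ moves the whole collection $(\zeta_i)$ by $\alpha_t$ times the vector field
$$V_t=\frac1n\sum_{i=0}^n\sum_{j=1}^n\sum_{e\in E}(1+G_{ij})(r_j-p_t)\,\partial_eM_t(\zeta_j)\,\frac{\partial}{\partial\zeta_{i,e}} .$$
The required coefficient is thus $V_1\cdots V_h[M_*(\zeta_0)]$, evaluated at the initial vectors.

Apply $V_h,V_{h-1},\dots$ in turn. When we reach $V_t$, the expression involves only edge-ends at vertices later than $t$. The field $V_t$ differentiates only in coordinates $e$ of edges at $t$. Such a coordinate is present exactly when $e$ joins $t$ to a later vertex $u$, and it then occurs once.

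So $V_t$ introduces an averaged index $I_t$ and the factor $(r_{I_t}-p_t)M_t(\zeta_{I_t})$. It then sums over the edges $e$ from $t$ to a later vertex $u$, replacing $\zeta_{I_t,e}\zeta_{I_u,e}$ by $1+G_{I_tI_u}$.

At the end, each of the $|E|-h$ edges that was never chosen still contributes $\zeta^0_{I_t,e}\zeta^0_{I_u,e}$. For fixed indices these products are independent, with means $G_{I_tI_u}$. The sum over the choices is (3.3). □

**A clock.** We can fit all the steps of a program into one function by letting each word record the time. For $x\in\mathcal X(R,\theta)$, $p\le p_{\max}$ and $0\le i\le n$,
$$\nu_i(p):=\frac1n\sum_{j=1}^n(1+G_{ij})(r_j-p)\in[\theta/4,\ 1+R^2].$$
The compact sets $\Omega_t=[\theta/4,1+R^2]^t\times\{0\}^{h-t}\subset\mathbb R^h$, for $0\le t\le h$, are disjoint. Choose smooth functions $\chi_t$ with disjoint compact supports and with $\chi_t=1$ near $\Omega_t$. The *clocked logit* of the program is the following function of $\hat z=(y,z)$:
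$$\Psi(y,z)=\sum_{t=1}^h\chi_{t-1}(y)\big(S^{-1}(p_t)+y_t+P_t(z)\big)+\chi_h(y)P_*(z).\tag{3.4}$$
When $y_j$ is near $\Omega_{t-1}$, the contribution of example $j$ to $(y_i,z_i)$ in (3.2) is $\frac1n(1+\omega_{tj})$ times
$$(1+G_{ij})\Big(r_j-S\big(S^{-1}(p_t)+y_{j,t}+P_t(z_j)\big)\Big)\big(\mathbf e_t,\nabla P_t(z_j)\big).\tag{3.5}$$
If $\omega$, $y_{j,t}$ and $P_t(z_j)$ are small, this approximately performs step $t$ of the program. It also adds approximately $\nu_i(p_t)\mathbf e_t$ to $y_i$, which brings $y_i$ near $\Omega_t$.

### 3.1.3 The Exact Converse

We now come to our first main theorem.

**Theorem 3.5** (Exact Order of Impossibility). *For every $n$ there is an $N$ with the following property. Consider a network with a non-polynomial real analytic activation and at least two hidden layers, each of width at least $N$, trained for $k\ge N$ steps. Let $(D,w)$ and $(D,w')$ be admissible, with $n$ examples and $\kappa<\infty$.*

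*Then $\Gamma\neq0$ in (3.1) for almost every $(B^0,\eta)$. If $w$, $w'$ and all training words have the same norm, then also $\Gamma'\ne0$ for almost every $(B^0,\eta)$. The exceptional null set may depend on the queries.*

*Proof.* Both $\Gamma$ and $\Gamma'$ are analytic in $(B^0,\eta)$. For each of them it therefore suffices to find one point where it is nonzero. Fix $R,\theta$ such that both queries lie in $\mathcal X(R,\theta)$.

**Step 1: a minimal diagram.** Among the separating diagrams of cycle rank $\kappa$, choose $H$ with the fewest vertices plus edges. Components that do not contain the root contribute factors independent of $w$, so $H$ is connected. No diagram obtained from $H$ by deleting edges separates, whatever its weights.

The size of $H$ is bounded in terms of $n$. Indeed, by multilinearity we need only consider the weights $r$ and $1-r$. Differences of diagram values are then polynomials in the finitely many labels and inner products. Consider the ideals generated by these differences for cycle rank at most $0,1,2,\dots$. By Hilbert's basis theorem the chain stabilizes, and each ideal is generated by finitely many of its defining differences. Hence a finite list of diagrams, depending only on $n$, always contains a separating diagram of cycle rank $\kappa$.

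Order the vertices by decreasing distance from the root. Every ordinary vertex then has a later neighbour, and $\kappa=|E|-h$. The polynomial $\mathcal D_1\cdots\mathcal D_hg_H$ is a positive multiple of $g_H$ plus monomials of subgraphs with fewer edges. The functions $r-p$, for $0<p\le p_{\max}$, span all weights. So we can choose $p_1,\dots,p_h$ such that (3.3) differs at $w$ and $w'$.

**Step 2: the frozen dynamics.** Use the clocked logit with $P_t=\alpha_tM_t$ and $P_*=\alpha_*M_*$. Run (3.2) for $k\ge h$ steps with $b=\infty$, and define $\Gamma$ for these dynamics by the same Taylor formula as before.

When $\alpha=0$ and the initial state is zero, $y_i^t\in\Omega_t$ for $t\le h$, and nothing moves after step $h$. So (3.5) applies at each step $t\le h$ whenever $\alpha$ and the initial state are small. The final rating is $S(\alpha_*M_*(z_0^k))$. Its derivative in $\alpha_*$ at $\alpha_*=0$ is $\frac14M_*(z_0^h)$.

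At the start of step $t$, the coordinate $y_{j,t}$ still has its initial value. To first order in $\alpha_t$, the update of $z$ is therefore step $t$ of the program, with $p_t$ replaced by $S(S^{-1}(p_t)+y^0_{j,t})$.

Write $\partial_\alpha$ for $\partial_{\alpha_1}\cdots\partial_{\alpha_h}\partial_{\alpha_*}$ at $\alpha=0$. By the proof of Lemma 3.4, $\partial_\alpha$ of the rating is homogeneous of degree $2\kappa$ in $z^0$, with coefficients that are smooth in $y^0$. Its Taylor polynomial of degree $2\kappa$ is obtained by setting $y^0=0$. Hence $\partial_\alpha\Gamma$ is one quarter of the difference between the values of (3.3) at $w$ and $w'$, and
$$\partial_\alpha\Gamma\ne0 .$$

**Step 3: an actual network.** The clocked logit is affine in $\alpha$. The number $\partial_\alpha\Gamma$ depends only on the derivatives of order at most $q=2\kappa+h+2$ of its coefficient functions. These derivatives are needed only at the at most $(n+2)(h+1)$ points visited by the noiseless runs with $\alpha=0$. Such lists of derivatives form a vector space whose dimension is bounded in terms of $n$.

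If $\sigma\in C^q(\mathbb R)$ is not a polynomial, the span of the functions $\sigma(\langle a,\hat z\rangle+c)$ is dense in $C^q$, for uniform convergence of derivatives on compact sets [22, Theorem 4.1]. We can therefore choose such functions whose lists of derivatives form a basis of that vector space. Replace each coefficient function by the combination with the same list. This gives a family of networks with one hidden layer, of width bounded in terms of $n$, and with the same value of $\partial_\alpha\Gamma$.

To add further hidden layers, compose the logit with copies of $\sigma_{\mu'}$. By continuity, $\partial_\alpha\Gamma$ remains nonzero for a small fixed $\mu'>0$. Give any surplus neurons zero outgoing weights. Finally, add the first hidden layer using Lemma 3.2. For small $\mu>0$ we still have $\partial_\alpha\Gamma\ne0$, since rescaling the initial noise by $1/\mu$ only multiplies $\Gamma$ by $\mu^{-2\kappa}$. Thus $\Gamma\ne0$ for some $\alpha$, which gives the required point $(B^0,\eta)$.

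**Step 4: batch noise.** Suppose that all words have the same norm. A loop then contributes a constant factor, so $H$ has no loops. Orient each edge towards its later end. For each ordinary vertex $t$, let $q_t\ge1$ be the number of outgoing edges, and choose one of them, $e_t$. Use the clocked logit with
$$P_t=z_{e_t}\prod_{e\text{ into }t}z_e+\sum_{e\text{ out of }t,\ e\ne e_t}z_e,\qquad P_*=\alpha M_*,$$
and start from zero.

At the start of step $t$, the coordinates $y_{j,t}$ and those of the edges out of $t$ are zero. In particular $P_t(z_j)=0$. So for $\omega$ near zero, (3.5) performs the program exactly, and step $t$ changes $z$ only in the coordinates of edges out of $t$. The derivative of the rating at $\alpha=0$ is one quarter of $M_*(z_0^h)$, which is a polynomial in $\omega$.

To evaluate this polynomial on actual batches, assign to each edge $e$ one of the $b$ draws in the batch of its tail. Form a tree by joining the draw for an edge $e=(t,u)$ to the draw for $e_u$, or to the root if $u=*$. Put $1+G$ on each edge of this tree, and put the weight $r-p_t$ on the draw for each edge out of $t$. Then $M_*(z_0^h)$ is the average of the resulting product over all assignments.

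Now take the expectation, grouping the assignments by which edges use the same draw. Distinct draws are independent. A pattern with $j$ merges gives a connected graph of cycle rank $j$, and $j\le\sum_t(q_t-1)=\kappa$. The patterns with $j<\kappa$ have equal values at $w$ and $w'$.

The only pattern with $j=\kappa$ uses one draw for all edges out of each vertex. It accounts for a fraction $b^{-\kappa}$ of the assignments. It gives $H$ with edge factors $1+G$ and weights $(r-p_t)^{q_t}$. By minimality, only the full product of the factors $G$ can separate. The functions $(r-p)^{q_t}$ span all weights as $p$ varies, so $\partial_\alpha\Gamma'\ne0$ for a suitable choice of the $p_t$. Step 3 now applies to $\Gamma'$. □

**Corollary 3.6** (Converse of Rating Impossibility). *Take a network and a number of steps as in Theorem 3.5, with $b=\infty$. Let $(D,w)$ and $(D,w')$ be admissible with $n$ examples. For almost every $(B^0,\eta,s)$, the following are equivalent:*

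1. $\bar L(D,w)=\bar L(D,w')$.
2. *$L(D,w)$ and $L(D,w')$ have the same distribution.*
3. *Some orthogonal $\tau$ satisfies $\tau(D)=D$ and $\tau(w)=w'$.*

*Proof.* Statement 3 implies 2 by Theorem 2.1, and 2 implies 1. If 3 fails, then $\kappa<\infty$ by Proposition 2.5. The difference of the mean ratings is the integral of a bounded function of $C^0$ against a Gaussian density, so it is analytic in $s>0$. By Theorem 3.5 it is not identically zero for almost every $(B^0,\eta)$. Its zeros in $s$ are then isolated, and Fubini's theorem finishes the proof. □

In particular, for almost every $(\eta,s)$, the equivalence holds with probability one when $B^0$ is drawn from a nondegenerate Gaussian distribution and then held fixed.

### 3.1.4 The Approximate Converse

The constants above depend on the dataset. We now turn to statements that are uniform in $n$ and $d$.

**Theorem 3.7** (Approximate Impossibility). *Fix a regular model and $B^0,s,\eta,k,R$. There is a constant $K$, independent of $n$, $d$ and $b$, such that all queries with words of norm at most $R$ satisfy*
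$$|\bar L(x)-\bar L(x')|\le K\,\delta(x,x').$$

*Proof.* First let $b=\infty$. Take an optimal coupling $\pi$, and index both datasets by its support. They become lists with common weights $\pi_j$, which replace $1/n$ in (2.1). Put $\pi_0=0$ and $\Delta_{ij}=|G_{ij}-G'_{ij}|$, and write $\delta=\delta(x,x')$. Each of
$$\Delta_{00},\quad\sum_i\pi_i\Delta_{0i},\quad\sum_i\pi_i\Delta_{ii},\quad\sum_{i,j}\pi_i\pi_j\Delta_{ij},\quad\sum_i\pi_i|r_i-r_i'|$$
is at most $\delta$.

For $u\in[0,1]$, run (2.1) with the matrix $(1-u)G+uG'$ and with the loss $(1-u)\ell(\cdot,\cdot,r_j)+u\ell(\cdot,\cdot,r'_j)$ on example $j$. Let $f(z^0,u)$ be the rating, and let $X_l^t=(B^t,z_l^t)$. By regularity and induction, $B^t$ stays in a ball that does not depend on the queries. All the derivatives of $\ell$ and $\Phi$ that we need are therefore bounded.

Set $a_{li}=\mathbf 1_{l=i}+\pi_i$. We claim that
$$
\Big|\frac{\partial X_l^t}{\partial z_i^0}\Big|\le Ka_{li},\qquad
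\Big|\frac{\partial^2X_l^t}{\partial z_i^0\,\partial z_j^0}\Big|\le K(a_{li}a_{lj}+\mathbf 1_{i=j}a_{li}),\qquad
|\partial_uX_l^t|\le K\Big(\delta+\sum_j\pi_j\Delta_{lj}\Big).
$$
These bounds hold at $t=0$. Each increment is a $\pi$-average, with bounded coefficients, of functions of a single $X_j^{t-1}$. The induction step follows from the chain rule, the inequality $\pi_i\le a_{li}$, and the identities
$$\sum_l\pi_la_{li}=2\pi_i,\qquad\sum_l\pi_la_{li}a_{lj}=\mathbf 1_{i=j}\pi_i+3\pi_i\pi_j .$$
The function $f$ satisfies the same bounds with $l=0$.

Let $Z$ and $Z'$ be independent initial Gaussian collections for the two queries, and put $Z_u=\sqrt{1-u}\,Z+\sqrt u\,Z'$. Gaussian integration by parts gives
$$\frac{d}{du}\mathbb Ef(Z_u,u)=\mathbb E\,\partial_uf+\frac{s^2}2\sum_{i,j}(G'_{ij}-G_{ij})\,\mathbb E\operatorname{tr}\frac{\partial^2f}{\partial z_i^0\,\partial z_j^0}.$$
The first term is at most $K\delta$ in absolute value. So is the second, because
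$$\sum_{i,j}\Delta_{ij}(a_{0i}a_{0j}+\mathbf 1_{i=j}a_{0i})\le6\delta .$$
Integrating over $u$ proves the case $b=\infty$.

For finite $b$, draw $kb$ independent pairs from $\pi$ and use them as the batches of the two runs. Condition on these draws, and regard them as a list with uniform weights. Each step uses weights that are at most $k$ times the uniform ones, so the same proof applies. It gives the bound with $\delta$ replaced by the cost of matching the two lists entry by entry. The expectation of that cost is at most $\delta$. □

Together with (2.2), this extends Theorem 2.2 to Gaussian initialization, for mean ratings of regular models. For the converse we need a stability lemma.

**Lemma 3.8.** *Consider a sequence of systems*
$$\hat z_i\leftarrow\hat z_i+\frac1n\sum_j(1+G_{ij})\psi(B,\hat z_j,r_j),\qquad B\leftarrow B+\frac1n\sum_j\psi'(B,\hat z_j,r_j),$$
*with output $F(B,\hat z_0)$ after a fixed number of steps. All of them start from the same $B$ and from $\hat z_i=\rho\,\Xi w_i$, with $\rho$ fixed. Suppose that the maps $(\psi,\psi',F)$ are bounded by a common polynomial and converge locally uniformly to continuous limits. Then the outputs converge in $L^1$ to the output of the limiting system, uniformly on $\mathcal X(R,\theta)$.*

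*Proof.* By Minkowski's inequality and induction, every moment of $(B,\hat z_i)$ is bounded uniformly in $i$, the query and the system. Suppose that at some step these states converge in probability, uniformly in $i$ and the query. By tightness and uniform continuity on compact sets, so do their images under $\psi$, $\psi'$ and $F$. The moment bounds upgrade this to uniform convergence in $L^1$, which is preserved by averaging over $j$. Induction on the step completes the proof. □

We can now prove our second main theorem.

**Theorem 3.9** (Continuity in $\delta$ Is the Only Constraint). *Let $\Lambda:\mathcal X(R,\theta)\to[0,1]$ be uniformly continuous with respect to $\delta$, and let $\varepsilon>0$. There is a tanh network with two hidden layers, together with $B^0$, $s>0$, $\eta>0$ and $k$, such that full-batch training satisfies*
$$\mathbb E\,|L(x)-\Lambda(x)|\le\varepsilon\qquad\text{for every }x\in\mathcal X(R,\theta).$$
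*The widths and $B^0,s,\eta,k$ do not depend on $n$ or $d$.*

*Proof.* It suffices to obtain an error of $O(\varepsilon)$ for small $\varepsilon$. Truncate $\Lambda$ to $[\varepsilon,1-\varepsilon]$, and put $\lambda=S^{-1}\circ\Lambda$. This function is bounded and uniformly continuous.

**Step 1: what programs compute.** Let $\mathcal V$ be the set of expected outputs of programs, viewed as functions on $\mathcal X(R,\theta)$. It is a vector space, because we can run two programs one after the other on disjoint coordinates and combine their outputs.

In Lemma 3.4, the expected output is a polynomial in $\alpha$ whose degree is bounded independently of the query. Each of its coefficients is a fixed linear combination of finitely many of its values. Hence (3.3) belongs to $\mathcal V$. By linearity, so does
$$\mathbb E\Big[\prod_t\varphi_t(r_{I_t})\,Q\big((G_{I_tI_u})\big)\Big]$$
for all weights $\varphi_t$ and all polynomials $Q$ in the image of $\mathcal D_1\cdots\mathcal D_h$.

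In the variables $1+g_{tu}$, the operator $\mathcal D_t$ multiplies a monomial by its total degree in those $1+g_{tu}$ with $u>t$. The image therefore contains every polynomial multiple of $\prod_t(1+g_{t*})$. This product is at least $2^{-h}$ when the entries lie in $[-1/2,R^2]$. By the Weierstrass theorem, the uniform closure of $\mathcal V$ contains $x\mapsto\mathbb EF(A(I_1,\dots,I_h))$ for every $h$ and every continuous $F$.

**Step 2: a program for $\lambda$.** The function
$$\lambda_M(x)=\inf_{x'\in\mathcal X(R,\theta)}\big(\lambda(x')+M\delta(x,x')\big)$$
is defined and $M$-Lipschitz on all queries. As $M\to\infty$, it converges to $\lambda$ uniformly on $\mathcal X(R,\theta)$. By Lemma 2.6, $\mathbb E\lambda_M(x^{(h)})\to\lambda_M(x)$ uniformly there as $h\to\infty$.

The distance between two queries with $h$ examples is at most the distance between their full arrays. So $\lambda_M(x^{(h)})$ is a Lipschitz function of the sampled array, and it extends to a continuous function of all arrays. Step 1 now provides a program whose expected output is uniformly within $\varepsilon$ of $\lambda$.

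The variance of its output is uniformly bounded, by the moment argument in Lemma 3.8. Copies of the program on disjoint coordinates have independent outputs. Averaging enough copies gives a program, whose length we again call $h$, with
$$\mathbb E|P_*(\zeta_0^h)-\lambda(x)|\le2\varepsilon\qquad\text{for all }x\in\mathcal X(R,\theta).$$

**Step 3: running it with the clock.** For $0<\rho\le1$, let $\Psi_\rho$ be (3.4) with $P_t(z)$ replaced by $\rho^2P_t(z/\rho)$ and $P_*(z)$ replaced by $P_*(z/\rho)$. Run (3.2) for $h$ steps from $\hat z_i^0=\rho\,\Xi w_i$. Start the program from $\zeta_i^0=z_i^0/\rho$, and put
$$\bar y_i^t=(\nu_i(p_1),\dots,\nu_i(p_t),0,\dots,0)\in\Omega_t .$$
We claim that $y_i^t-\bar y_i^t$ and $z_i^t/\rho-\zeta_i^t$ are $O(\rho)$ in every $L^q$ with $q<\infty$, uniformly in $i$ and $x$.

This is clear for $t=0$. Assume it for $t-1$, and consider the contribution of example $j$ to $(y_i,z_i/\rho)$.

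- Suppose that $y_j^{t-1}$ lies in a fixed neighbourhood of $\Omega_{t-1}$ on which $\chi_{t-1}=1$. On this event, (3.5) and Hölder's inequality show that the contribution differs from $(1+G_{ij})(r_j-p_t)(\mathbf e_t,\nabla P_t(\zeta_j^{t-1}))$ by $O(\rho)$ in every $L^q$.
- By Markov's inequality, the complementary event has probability $O(\rho^{q'})$ for every $q'$. On it, both contributions are bounded by $\rho^{-2}$ times a polynomial in $|z_j^{t-1}|/\rho$ and $|\zeta_j^{t-1}|$. Its effect is therefore also $O(\rho)$ in every $L^q$.

Averaging over $j$ proves the claim. The same two cases show that $\Psi_\rho(\hat z_0^h)-P_*(\zeta_0^h)=O(\rho)$ in $L^1$. Fix $\rho$ so that this error is at most $\varepsilon$.

**Step 4: a tanh network.** Choose $a\ge1$ such that $\Psi_\rho$ and its gradient are $O((1+|\hat z|)^{a-1})$. Consider the norm
$$\|f\|=\sup_{\hat z}\frac{|f(\hat z)|+|\nabla f(\hat z)|}{(1+|\hat z|)^a}.$$
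We check that $\Psi_\rho$ lies in the closure of the logits of tanh networks with one hidden layer.

Let $g$ be a smooth compactly supported function on $\mathbb R$. Then $\frac12\int g'(u)\tanh((t-u)/\gamma)\,du$ is the convolution of $g$ with an approximate identity. It converges to $g$ uniformly, together with its derivative, as $\gamma\to0$. For fixed $\gamma$, its Riemann sums converge in the same sense. So the closure contains every $g(\langle v,\hat z\rangle)$.

By cutting off the cosine, it contains every $\cos(\langle v,\hat z\rangle+c)$. By Fourier inversion, it then contains every smooth compactly supported function. A final cutoff shows that it contains $\Psi_\rho$.

By Lemma 3.8, we can replace $\Psi_\rho$ in (3.2) by such a logit at a cost of at most $\varepsilon$. Now apply Lemma 3.2 with $\eta=\mu^2$, $s=\mu\rho$ and $k=h$. By Lemma 3.8 again, a sufficiently small $\mu$ costs at most another $\varepsilon$. Since $S$ is Lipschitz, the total error is $O(\varepsilon)$. □

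By Theorems 3.7 and 3.9, the uniform limits of mean ratings of tanh networks on $\mathcal X(R,\theta)$ are exactly the uniformly $\delta$-continuous functions with values in $[0,1]$. We also obtain the approximate converse.

**Corollary 3.10** (Converse of Approximate Impossibility). *For every $R,\theta,\varepsilon>0$ there is a finite list of learners as in Theorem 3.9 with the following property. Whenever $x,x'\in\mathcal X(R,\theta)$ and $\delta(x,x')\ge\varepsilon$, one of them satisfies*
$$\bar L(x)\ge1-\varepsilon\qquad\text{and}\qquad\bar L(x')\le\varepsilon .$$
*Consequently, along any sequence of pairs in $\mathcal X(R,\theta)$, the difference in mean ratings tends to zero for every regular learner if and only if $\delta$ tends to zero.*

*Proof.* By Lemma 2.6, for large $h$ every query in $\mathcal X(R,\theta)$ is close to one with $h$ examples. The arrays of those queries form a bounded subset of a finite-dimensional space. Hence $\mathcal X(R,\theta)$ is totally bounded.

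Take a finite $\varepsilon/4$-net. For each of its points $x_a$, apply Theorem 3.9 to a continuous function of $\delta(\cdot,x_a)$ with values in $[0,1]$ that equals $1$ on $[0,\varepsilon/4]$ and $0$ on $[3\varepsilon/4,\infty)$. This gives the list. The last statement follows from this and Theorem 3.7. □

## 3.2 Examples

### 3.2.1 Standard Identity Effects

Let $v_1,\dots,v_M$, with $M\ge2$, encode the seen letters, and let $Y\ne Z$ encode two further letters. Suppose that all these vectors have norm at most $R$. The dataset contains every word $(v_a,v_{a'})$, which is good when $a=a'$. We give all good words one multiplicity and all bad words another, so that a third of the examples are good, as in [14]. Put
$$\Delta=\big||Y|^2-|Z|^2\big|+\frac1M\sum_{a=1}^M|\langle Y-Z,v_a\rangle| .$$

**Proposition 3.11.** *There is a constant $K$, depending only on $R$, such that*
$$\Delta^2/K\le\delta\big((D,YY),(D,YZ)\big)\le2\Delta .$$
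*If $\Delta=0$, exchanging $Y$ and $Z$ in the second position extends to an orthogonal map that fixes every training word. Otherwise $\kappa(D;YY,YZ)\le1$.*

*Proof.* The upper bound comes from coupling each example with itself.

For a test word $(u,u')$, put $p_a=\langle u,v_a\rangle$ and $q_a=\langle u',v_a\rangle$, and define
$$m_1=\operatorname{mean}_a(p_a+q_a),\quad m_2=\operatorname{mean}_a(p_a+q_a)^2,\quad m_3=\operatorname{mean}_{a,a'}(p_a+q_{a'})^2 .$$
Each is the value of a diagram with one ordinary vertex, a weight bounded by $3$, and one or two edges to the root. The squared norm of the test word is the value of a single loop. All four diagrams have cycle rank at most one, and their values at $YY$ and $YZ$ differ by at most $K\delta$.

A direct computation gives
$$2m_3-m_2-m_1^2=\operatorname{Var}_a(p_a-q_a).$$
This is zero at $YY$ and equals $\operatorname{Var}_a\langle Y-Z,v_a\rangle$ at $YZ$. The difference in $m_1$ is the mean of $\langle Y-Z,v_a\rangle$, and the difference in the loop is $|Y|^2-|Z|^2$. Since $\delta$ is bounded in terms of $R$, the Cauchy–Schwarz inequality gives $\Delta^2\le K\delta$.

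The same computation shows that $\Delta=0$ if none of the four diagrams separates. When $\Delta=0$, reflection in the hyperplane orthogonal to $Y-Z$ exchanges $Y$ and $Z$ and fixes every $v_a$. □

So for this dataset no better exact symmetry exists. If any orthogonal $\tau$ preserves $D$ and sends $YY$ to $YZ$, then the usual exchange is already orthogonal.

**Remark 3.12** (Distributed encodings). Suppose that every letter has $q$ active bits out of $d_a$.

If the letters are distinct and chosen uniformly at random, then $\mathbb E\Delta\le2q^2/d_a$. Theorem 3.7 then forces the ratings together as the ambient dimension grows. This agrees with the trend in [14, Figure 3.9], which $\|T^\top T-I\|_F$ did not capture. Those experiments use Adam and ReLU, however, so they lie outside our hypotheses.

Suppose instead that every bit is active in equally many seen letters. Then $\frac1n\sum_j\varphi(r_j)G_{ij}$ is the same for every word $w_i$, including both test words. Removing leaves one at a time shows that no forest separates. Thus $\kappa=1$ whenever $\Delta>0$. For a smooth model the noiseless run rates $YY$ and $YZ$ exactly equally, although no orthogonal symmetry exists. For the networks of Theorem 3.5, noise opens a gap of exact order $s^2$ or $1/b$.

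### 3.2.2 More General Patterns: Agreement

Other patterns need many more cycles, even with one-hot letters. We adapt the construction of Cai, Fürer and Immerman [8]. The parity argument is a version of Roberson's [23].

For $c\ge3$, let $Q$ be a cycle of length $2c-2$ together with its $c-1$ diameters. This graph is cubic and has cycle rank $c$. Colour the edges of the cycle alternately with $1$ and $2$, and colour the diameters with $3$.

Each edge $e$ supplies two one-hot letters, $(e,+)$ and $(e,-)$. Each vertex supplies eight three-letter words, whose letter in position $i$ belongs to the incident edge of colour $i$. A word is good if the product of its three signs is positive.

Let $D$ contain the words of every vertex except one, $v_0$. Let $w$ and $w'$ be the words at $v_0$ with signs $(+,+,+)$ and $(-,-,-)$. All their letters occur in training. The rule makes $w$ good and $w'$ bad.

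**Proposition 3.13.** *This dataset has $16c-24$ examples, and $\kappa(D;w,w')=c$.*

*Proof.* Two words at vertices $v,v'$, with signs $\epsilon,\epsilon'$, have inner product $\sum_e(1+\epsilon_e\epsilon'_e)/2$. The sum runs over the edges incident to both vertices.

Expand (2.3) accordingly. A term places the root at $v_0$ and each ordinary vertex at some other vertex of $Q$. It assigns an edge $e$ of $Q$ to each edge of $H$, and selects either $1/2$ or $\epsilon_e\epsilon'_e/2$. In the second case we call the edge of $H$ *active*.

At each vertex of $H$, count the active edge-ends assigned to each of the three available edges of $Q$. Every weight is a combination of $1$ and the product of the three signs. So after averaging over signs, a term vanishes unless the three counts have the same parity at every ordinary vertex. Consider a term that does not vanish. For $v\ne v_0$, let $o(v)$ be the parity of the number of vertices placed at $v$ whose counts are odd.

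The total number of active ends assigned to any edge of $Q$ is even. Hence $o$ is equal at adjacent vertices of the connected graph $Q-v_0$, so it is constant. For the same reason, all three counts at the root have parity $o$.

The term can therefore differ at $w$ and $w'$ only if $o=1$. In that case every edge of $Q$ is assigned to some active edge. Take a subgraph of $Q$ with all degrees even. It uses zero or two edges at each vertex, so the active edges assigned to it form a subgraph of $H$ with all degrees even. This defines an injective linear map between the cycle spaces over $\mathbb F_2$. The dimension of the cycle space is the cycle rank, so every separating diagram has cycle rank at least $c$.

Conversely, take $H=Q$ with root $v_0$ and weights $2r-1$. Every term is nonnegative at $w$, and at $w'$ it is either unchanged or negated. The term given by the identity placement with all edges active is positive at $w$ and is negated at $w'$. So $H$ separates. □

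Both parts of Theorem 3.5 apply here. With fewer than $16c$ one-hot words of length three, the rating gap has exact order $s^{2c}$ or $b^{-c}$. No nearly orthogonal $\tau$ accounts for this. The inner products are integers and there is no exact symmetry, so any linear $\tau$ with $\tau(D)=D$ and $\tau(w)=w'$ would have $\|T^\top T-I\|_2\ge1/3$.

# Chapter 4. Conclusions

For admissible data and the generic analytic networks of Theorem 3.5, exact rating impossibility under full-batch training with a Gaussian first layer occurs precisely when an orthogonal symmetry exists. Without noise, impossibility is more common, because gradient descent then computes only with forests of inner products. Each order of initialization or batch noise gives access to one more cycle, and $\kappa$ records how many are needed.

For approximate impossibility, the distance $\delta$ replaces the distance from orthogonality. On $\mathcal X(R,\theta)$ it bounds every regular learner, and no further constraint is shared by all tanh networks, however large the dataset or the dimension.

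## 4.1 Open Problems

Our results concern a fixed number of steps, and their constants may grow quickly with that number. An instability of the noiseless run could amplify a very small gap. It would be valuable to relate $\kappa$ to the training time needed for a gap of constant size.

Theorem 3.5 determines the order of the gap but not its sign, and it holds $B^0$ fixed. We do not know the corresponding result when ratings are also averaged over $B^0$. The width $N$ comes from Hilbert's basis theorem, and an explicit bound would be useful.

Our converses do not cover ReLU networks or networks with a single hidden layer. None of our results cover Adam, whose updates are not determined by inner products and would need a larger family of diagrams.
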